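# Security Games with Single-Target Information Leakage: Efficient Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security game with information leakage, the attacker may learn whether one target is protected before choosing where to attack. Xu et al. (2015) studied this problem for zero-sum games without scheduling constraints. With payoffs shifted to be nonnegative, their approximation algorithm has a guaranteed ratio below $1-1/e$. The guarantee carries an additive loss and requires all targets to leak with equal probability. For the same games, we give a $(1-\epsilon)$-approximation with no additive loss. It applies to arbitrary leakage probabilities, and also when the attacker chooses the target to observe. The algorithm is deterministic, and its running time is $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial in the input length. In contrast, when a pair of targets drawn from a given distribution leaks, approximating the optimal utility is at least as hard as approximating the value of densest $k$-subgraph, up to a factor of three.

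## 1 Introduction

In a standard security game, a defender randomly allocates $k$ resources to $n$ targets, and the attacker responds to the marginal coverage probabilities. Marginals no longer determine the outcome once the attacker sees part of the realized allocation. Xu, Jiang, Sinha, Rabinovich, Dughmi and Tambe [8] introduced two models in which the status of one target leaks. In the PRIL model that target is random, and in the ADIL model the attacker chooses it. They expressed the defender's problem as an exponentially large linear program and proved that its defender oracle is NP-hard. They also solved the problem exactly when only a constant number of targets can leak.

For leakage from all targets, they proved the following [8, Theorem 2]. Shift the payoffs to be nonnegative, and let $c_i$ be the defender's payoff when target $i$ is attacked while unprotected. If every target leaks with the same probability $(1-p_0)/n$, then independent sampling without replacement earns at least
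$$\Big(\frac{k-2}{k-1}-\frac1e\Big)\Big[\mathrm{OPT}-(1-p_0)\frac{\sum_i c_i}{n}\Big].$$
They left open the case of general leakage probabilities. We know of no later improvement of this bound, and of no constant-factor guarantee for ADIL with unrestricted leakage support. Subsequent work [7] computes maximum-entropy strategies in spatio-temporal games and evaluates their resistance to leakage experimentally. Alon et al. [1] study a different model, in which an adversary learns binary predicates of the realized action in a normal-form game.

This paper gives a $(1-\epsilon)$-approximation for the games of [8], again with nonnegative payoffs. It holds for PRIL with any leakage probabilities (Theorem 1) and for ADIL (Theorem 2). There is no additive loss, and no condition on $k$ or on the range of the payoffs. We avoid the defender oracle altogether by constructing a short list of sampling rules, some mixture of which is nearly optimal. We then show that probabilistic leakage of two targets encodes the densest subgraph problem (Theorem 3).

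The linear program over pairwise marginals comes from [8]. Grouping similar items and enumerating configurations is a classical method in approximation schemes [2, 4]. The passage from PRIL to ADIL is the usual multiplicative-weights argument [3]. The new ingredient is a partition of the targets into a number of classes bounded in terms of $\epsilon$ alone. We prove that resampling within these classes loses only a small fraction of the optimum, even when leakage makes the optimum far smaller than the value without leakage.

## 2 Model of Information Leakage

We use the model of [8]. A pure strategy is a set $s\subseteq[n]$ of at most $k$ targets, identified with its indicator vector. An attack on $j$ gives the defender
$$U_j(s)=r_js_j+c_j(1-s_j),$$
and the attacker minimizes this payoff. All data are rational, and throughout the paper
$$0\le c_j\le r_j .$$
As in [8], nonnegativity is obtained by subtracting $\min_jc_j$ from all payoffs.

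For a mixed strategy $\mu$, write $x_i=\mathbf E[s_i]$ and
$$u=\min_j\mathbf E[U_j(s)],\qquad u_i=\min_j\mathbf E[s_iU_j(s)],\qquad v_i=\min_j\mathbf E[(1-s_i)U_j(s)].$$
The defender earns $u$ if nothing leaks and $u_i+v_i$ if target $i$ leaks. These quantities are nonnegative and concave in $\mu$. Nothing leaks with probability $p_0$, and the two models differ in what happens otherwise.

1. **Probabilistic leakage (PRIL).** Target $i$ leaks with probability $p_i$, where $\sum_{i=0}^np_i=1$. The defender's utility is $V(\mu)=p_0u+\sum_{i=1}^np_i(u_i+v_i)$.
2. **Adversarial leakage (ADIL).** The attacker picks the leaking target. The defender's utility is $p_0u+(1-p_0)\min_i(u_i+v_i)$.

We write $\mathrm{OPT}$ for the optimal utility in the model under discussion. Without leakage the optimum is
$$U^*=\max\Big\{\min_j\,[r_jx_j+c_j(1-x_j)]\;:\;x\in[0,1]^n,\ \textstyle\sum_jx_j\le k\Big\},\tag{1}$$
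attained at some $x^*$. Indeed, any vector in $[0,1]^n$ whose sum is at most an integer $\ell$ is the marginal vector of a random set of size at most $\ell$, for example by Comb Sampling [6].

The max-entropy and Uniform Comb samplers of [8] implement $x^*$. Two examples show the limits of any strategy that does so.

First, take $k=2$ and $n\ge3$ targets with $c_j=0$ and $r_j=1$, and let $p_1=1$. Then $x_j^*=2/n$. Given that target 1 is protected, some other target is protected with probability at most $1/(n-1)$. So every implementation of $x^*$ earns at most $2/(n(n-1))$. Protecting target 1 together with a uniformly random other target earns $1/(n-1)$, which is larger by a factor of $n/2$.

Second, take four targets, $k=2$, uniform leakage $p_i=1/4$, and payoffs
$$c=(1-\eta,1-\eta,0,0),\qquad r=(1,1,1/\eta,1/\eta)$$
for a small $\eta>0$. Here $x_3^*=x_4^*=\eta/(1+\eta^2)$. If target 3 or 4 is seen unprotected, the defender earns zero. Hence every implementation of $x^*$ earns at most $(1+\eta)/2$, while the pure strategy $\{3,4\}$ earns $1-\eta$.

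An approximation scheme must therefore choose the marginals and the correlations together. The next section does this.

## 3 Computing a Near-Optimal Defender Strategy

This section treats PRIL. We begin with some elementary bounds. Conditioned on any event of positive probability, the marginals of a strategy are feasible for (1). The attacker may also attack the observed target, or ignore the observation. Therefore
$$u\le U^*,\qquad u_i\le x_iU^*,\qquad v_i\le(1-x_i)\min\{c_i,U^*\},\qquad u_i+v_i\le u.\tag{2}$$

The cases $k\ge n$, $U^*=0$ and $p_0=1$ are immediate. If $k\le1$, there are at most $n+1$ pure strategies, and a linear program solves the game. We thus assume $2\le k<n$ and $p_0<1$, and scale the payoffs so that $U^*=1$. Then every $r_j\ge1$.

We also replace each $c_j$ by $\min\{c_j,1\}$. An affected target pays at least 1 both before and after the change, so by (2) none of $u,u_i,v_i$ changes. From now on,
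$$0\le c_j\le1\le r_j .$$

Let $P>0$ be the sum of the $k$ largest numbers among $p_1,\dots,p_n$. Every strategy satisfies $\sum_ip_ix_i\le P$. The first lemma lets us convert errors of order $\epsilon P$ into relative errors.

**Lemma 1.** *In the PRIL model, $\mathrm{OPT}\ge P/6$. Moreover, some strategy has $u\ge1/2$ and $u_i\ge1/(2n)$ for all $i$.*

*Proof.* Fix $I\subseteq[n]$ with $|I|\ge k$. Let $S_1$ be a uniformly random $\lfloor k/2\rfloor$-subset of $I$. Independently, let $S_2$ have marginals $x^*/2$ and size at most $\lceil k/2\rceil$. Since $c_j\ge0$, we have $\mathbf E[U_j(S_2)]\ge1/2$ for all $j$. Each $U_j$ is monotone, so the strategy $S_1\cup S_2$ has $u\ge1/2$ and $u_i\ge\lfloor k/2\rfloor/(2|I|)$ for $i\in I$.

For the first claim, let $I$ consist of the $k$ targets most likely to leak, and use $\lfloor k/2\rfloor\ge k/3$. For the second, let $I=[n]$. ∎

The second lemma bounds the cost of withdrawing resources at random.

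**Lemma 2.** *Let $s'\subseteq s$ be random sets. Suppose that, given $s$, each subset of $s$ of size at most two lies in $s'$ with probability at least $\rho$. Then each of $u,u_i,v_i$ for $s'$ is at least $\rho$ times its value for $s$.*

*Proof.* The functions $U_j(s)$, $s_iU_j(s)$ and $(1-s_i)U_j(s)$ are nonnegative and depend only on coordinates $i$ and $j$. Given $s$, the two sets agree on these coordinates with probability at least $\rho$. ∎

### 3.1 Sampling from Classes of Targets

Let $1/\epsilon$ be an integer that is at least 20, and put
$$\lambda=1-\epsilon,\qquad\tau=\epsilon^{11}.$$
For a vector $z$ and a set $C$, write $z(C)=\sum_{j\in C}z_j$.

Let $H$ consist of the $\lfloor\epsilon k\rfloor$ targets with the largest leakage probabilities. These targets will always be protected, which leaves $k'=k-|H|$ resources. Note that $k'\ge\max\{2,\lambda k\}$. Each $j\notin H$ has $p_j\le P/(|H|+1)\le P/(\epsilon k)$.

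The *pieces* of an interval $[a,b]$ are its nonempty intersections with the intervals $[a\lambda^{-t},a\lambda^{-t-1})$ for $t=0,1,\dots$. There are at most $1+\epsilon^{-1}\ln(b/a)$ of them. Divide the ranges of the three parameters as follows.

| Parameter | Intervals |
|---|---|
| $p_j$ | $[0,\tau P/k)$ and the pieces of $[\tau P/k,\ P/(\epsilon k)]$ |
| $c_j$ | $[0,\tau)$ and the pieces of $[\tau,1]$ |
| $r_j$ | the pieces of $[1,1/\tau]$, and $(1/\tau,\infty)$ |

Two targets outside $H$ belong to the same *class* if their intervals agree for all three parameters. Since $\ln(1/\epsilon)\le1/(4\epsilon)$, the number $T$ of nonempty classes satisfies
$$T\le\big(2+12\epsilon^{-1}\ln(1/\epsilon)\big)^3\le28\epsilon^{-6},\qquad\text{and hence}\qquad24T\tau\le\epsilon^2.\tag{3}$$
Any two targets $j,l$ in one class satisfy
$$c_l\le c_j/\lambda+\tau.\tag{4}$$

Rewards above $1/\tau$ can differ by arbitrary factors, so their classes need separate treatment. For such a class $B$, let $D_B=\sum_{j\in B}1/r_j$. Call $B$ *weighted* if $D_B\ge\tau k/\epsilon$, and *light* otherwise. Every class that is not weighted, including every light class, is called *uniform*. Define a probability distribution $\nu$ on each class $B$ by
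$$\nu_j=\frac1{|B|}\quad\text{if $B$ is uniform},\qquad\nu_j=\frac1{r_jD_B}\le\frac\epsilon k\quad\text{if $B$ is weighted}.\tag{5}$$

Let $L$ be the union of the light classes. These targets need little coverage in total, and a *reserve* of resources will supply it. Put $\gamma_j=24/(\epsilon kr_j)$ for $j\in L$, and $\gamma_j=0$ otherwise. By (3),
$$\sum_j\gamma_j\le\frac{24T\tau}{\epsilon^2}\le1,\qquad k\gamma_j\le\frac{24\tau}{\epsilon}\le\frac14.\tag{6}$$

A *plan* $m$ assigns an integer $0\le m_B\le|B|$ to each class and an integer $m_R\ge0$ to the reserve, with total at most $k'$. Algorithm 1 turns a plan into a feasible mixed strategy $\sigma_m$. We call any mixture of the strategies $\sigma_m$ a *mixture of plans*.

> **Algorithm 1: Sampling from a plan $m$**
>
> 1. In each uniform class $B$, place $m_B$ resources on a uniformly random set of $m_B$ distinct targets.
> 2. In each weighted class $B$, place $m_B$ resources independently according to $\nu$.
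> 3. Send each of the $m_R$ reserve resources independently to target $j$ with probability $\gamma_j$. With the remaining probability it stays idle.
> 4. Return $H$ together with all targets that received a resource.
>
> The choices for the different classes and for the reserve are independent.

The pairwise marginals of $\sigma_m$ are computable in polynomial time. Indeed, a set $F$ disjoint from $H$ is entirely unprotected with probability
$$(1-\gamma(F))^{m_R}\prod_{B\text{ weighted}}(1-\nu(F\cap B))^{m_B}\prod_{B\text{ uniform}}\binom{|B\setminus F|}{m_B}\Big/\binom{|B|}{m_B}.\tag{7}$$

### 3.2 An Approximation Scheme

Let $\mathcal M$ be the set of plans whose entries all lie in the grid
$$G=\big(\{0,1\}\cup\{1+\lceil\lambda^{-t}\rceil:t=0,1,\dots\}\big)\cap[0,k].$$
The algorithm solves the linear program of [8], with these plans in place of the pure strategies:
$$\begin{array}{lll}
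\text{maximize}&p_0u+\sum_ip_i(u_i+v_i)\\
\text{subject to}&u\le\sum_m\theta_m\mathbf E_{\sigma_m}[U_j(s)],&\text{for }j\in[n],\\
&u_i\le\sum_m\theta_m\mathbf E_{\sigma_m}[s_iU_j(s)],&\text{for }i,j\in[n],\\
&v_i\le\sum_m\theta_m\mathbf E_{\sigma_m}[(1-s_i)U_j(s)],&\text{for }i,j\in[n],\\
&\sum_m\theta_m=1,\quad\theta_m\ge0,&\text{for }m\in\mathcal M.
\end{array}\tag{8}$$
It outputs $\theta$. To deploy this strategy, the defender draws $m$ from $\theta$ and runs Algorithm 1.

**Theorem 1 (Probabilistic Leakage).** *Consider a PRIL game with $0\le c_j\le r_j$, any number of resources and any leakage probabilities. For every $\epsilon\in(0,1)$, a deterministic algorithm computes a mixed strategy with utility at least $(1-\epsilon)\mathrm{OPT}$. Its running time is*
$$2^{O(\epsilon^{-3}\log^4(2/\epsilon))}\cdot N^{O(1)},$$
*where $N$ is the input length and the exponent of $N$ is an absolute constant. The output is an explicit mixture of efficient sampling rules, together with its utility.*

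### Proof of Theorem 1

We show that LP (8) has value at least $(1-12\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ then gives the stated ratio. The proof transforms an optimal strategy in four steps: protect $H$, resample within classes, add the reserve, and round the counts to $G$. These steps belong only to the analysis.

**Lemma 3.** *Some strategy $\mu_1$ always protects $H$ and satisfies $V(\mu_1)\ge\lambda^4\mathrm{OPT}$ and $u\ge\epsilon/2$.*

*Proof.* Play an optimal strategy with probability $\lambda$ and an implementation of $x^*$ with probability $\epsilon$. By concavity and nonnegativity, this gives $V\ge\lambda\mathrm{OPT}$ and $u\ge\epsilon$.

Next, keep a uniformly random set of $k'$ of the $k$ resources, counting idle ones. If $H=\emptyset$, nothing changes. Otherwise $k\ge1/\epsilon$, and any two resources are both kept with probability
$$\frac{k'}k\cdot\frac{k'-1}{k-1}\ge\lambda\Big(1-\frac\epsilon\lambda\Big)\ge\lambda^3.$$
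Lemma 2 gives $V\ge\lambda^4\mathrm{OPT}$ and $u\ge\lambda^3\epsilon\ge\epsilon/2$.

Finally, add $H$ to the protected set. By monotonicity this does not decrease $u$, nor $u_i$ or $v_i$ for $i\notin H$. For $i\in H$, the new value of $u_i+v_i$ equals the new value of $u$. By (2), this is at least the old value of $u_i+v_i$. ∎

Now draw $s\sim\mu_1$, form the plan with $m_B=|s\cap B|$ and $m_R=0$, and draw $s'\sim\sigma_m$. Let $\mu_2$ be the distribution of $s'$. We will show that an attack on a target under $\mu_2$ can be imitated under $\mu_1$ by attacking a random member of its class.

Let $j$ belong to a class $B$ that is not light, and let $b\in\{0,1\}$. Define
$$\phi_j(t,b)=r_jz+c_j(1-z),\qquad z=\begin{cases}t/(|B|-b)&\text{if $B$ is uniform},\\1-(1-\nu_j)^t&\text{if $B$ is weighted}.\end{cases}$$
Suppose that $t$ resources are placed in $B$ as in Algorithm 1, conditioned to avoid $b$ specified targets other than $j$. Then the expected payoff at $j$ is at least $\phi_j(t,b)$. Equality holds in a uniform class. In a weighted class, the conditioning can only raise the probability that each draw equals $j$.

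For a nonempty $C\subseteq B$, let
$$\bar U_C(s)=\frac1{\nu(C)}\sum_{l\in C}\nu_lU_l(s).$$

**Lemma 4.** *Let $B$ be a class that is not light, let $j\in B$, and let $C\subseteq B$ be nonempty with $b=|B\setminus C|\le1$. Every pure strategy $s$ satisfies*
$$\phi_j(|s\cap C|,b)\ge\lambda^2\big(\bar U_C(s)-\tau\big).$$

*Proof.* Write $t=|s\cap C|$ and $\phi=\phi_j(t,b)$. If $B$ is uniform, then $z$ is the fraction of $C$ protected by $s$. Since $B$ is not light, $r_l\le r_j/\lambda$ for all $l\in B$. With (4), this gives $\bar U_C(s)\le\phi/\lambda+\tau\le\phi/\lambda^2+\tau$.

If $B$ is weighted, then $\nu(C)\ge\lambda$ and $\nu_lr_l=1/D_B$ by (5). With (4), this gives
$$\bar U_C(s)\le\frac{c_j+t/D_B}{\lambda}+\tau.$$
Also $z\le t\nu_j\le\epsilon$ and $z\ge t\nu_j(1-\nu_j)^{t-1}\ge\lambda t\nu_j$. Hence $\phi\ge\lambda(c_j+t/D_B)$, and the claim follows. ∎

Lemma 4 does not cover attacks on $L$, so we first evaluate $\mu_2$ without them. Let $J=[n]\setminus(H\cup L)$ and $x_i'=\mathbf E[s_i']$. Define
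$$\begin{aligned}
\hat u&=\min\Big\{1,\ \min_{j\in J}\mathbf E[U_j(s')]\Big\},\\
\hat u_i&=\min\Big\{x_i',\ \min_{j\in J\setminus\{i\}}\mathbf E[s_i'U_j(s')]\Big\},\\
\hat v_i&=\min\Big\{c_i(1-x_i'),\ \min_{j\in J\setminus\{i\}}\mathbf E[(1-s_i')U_j(s')]\Big\},
\end{aligned}$$
where an empty minimum is $+\infty$. Put $\hat V=p_0\hat u+\sum_ip_i(\hat u_i+\hat v_i)$. The next lemma is the main step.

**Lemma 5.** $\hat V\ge\lambda^4V(\mu_1)-\epsilon\,\mathrm{OPT}$.

*Proof.* In this proof $x_i,u,u_i,v_i$ refer to $\mu_1$. Call a class *quiet* if its leakage probabilities lie in $[0,\tau P/k)$. In any other class, the smallest leakage probability is at least $\lambda$ times the largest.

*No leakage, or leakage from $H$.* For $j\in J$ in class $B$, Lemma 4 with $C=B$ gives
$$\mathbf E[U_j(s')]\ge\lambda^2\big(\mathbf E[\bar U_B(s)]-\tau\big)\ge\lambda^2(u-\tau).$$
Since $\tau\le\epsilon u$ and $u\le1$, we obtain
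$$\hat u\ge\lambda^3u.\tag{9}$$
For $i\in H$ we have $\hat u_i+\hat v_i=\hat u$ and $u_i+v_i=u$. So (9) also covers these targets.

In the remaining cases, the observed target $i$ lies in a class $A$, and the attacked target $j\in J\setminus\{i\}$ lies in a class $B$. Put $b=1$ if $A=B$, and $b=0$ otherwise. For every $a\in A$, the set $B\setminus\{a\}$ is nonempty and omits exactly $b$ members of $B$. The weights defining $\bar U_{B\setminus\{a\}}$ do not depend on $s$, so
$$\mathbf E[s_a\bar U_{B\setminus\{a\}}(s)]\ge u_a,\qquad\mathbf E[(1-s_a)\bar U_{B\setminus\{a\}}(s)]\ge v_a.\tag{10}$$

*The observed target is protected.* Fix $s$, and label the $m_A$ resources of class $A$ in random order. For each of them, consider the event that it is the only resource placed on $i$. These events are disjoint. Each has probability $\nu_i$ if $A$ is uniform, and $\nu_i(1-\nu_i)^{m_A-1}\ge\lambda\nu_i$ if $A$ is weighted. Given any one of them, the expected payoff at $j$ is at least $\phi_j(m_B-b,b)$.

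For each of the $m_A$ targets $a\in s\cap A$, the set $s$ contains exactly $m_B-b$ members of $B\setminus\{a\}$. Lemma 4 therefore gives
$$\mathbf E[s_i'U_j(s')\mid s]\ge\lambda\nu_i\sum_{a\in s\cap A}\phi_j(m_B-b,b)\ge\lambda^3\nu_i\sum_{a\in A}s_a\big(\bar U_{B\setminus\{a\}}(s)-\tau\big).$$
The same disjoint events show that $x_i'\ge\lambda\nu_i\sum_{a\in A}x_a\ge\lambda\nu_i\sum_{a\in A}u_a$. With (10), we conclude that $\hat u_i\ge\lambda^3\nu_i\sum_{a\in A}(u_a-\tau x_a)$. Summing over $i\in A$ yields
$$\sum_{i\in A}\hat u_i\ge\lambda^3\sum_{i\in A}u_i-\tau\sum_{i\in A}x_i.$$
If $A$ is not quiet, multiply by its smallest leakage probability to get
$$\sum_{i\in A}p_i\hat u_i\ge\lambda^4\sum_{i\in A}p_iu_i-\tau\sum_{i\in A}p_ix_i.$$
These error terms total at most $\tau P$. The quiet classes together contribute at most $(\tau P/k)\sum_ix_i\le\tau P$ to $\sum_ip_iu_i$. Hence
$$\sum_{i\notin H}p_i\hat u_i\ge\lambda^4\sum_{i\notin H}p_iu_i-2\tau P.\tag{11}$$

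*The observed target is unprotected.* First suppose that $A$ is weighted or that $|A|\ge k/\epsilon$. In both cases $\nu_i\le\epsilon/k$. Given $s$, the event $s_i'=0$ then has probability at least $\lambda$, and conditioning on it does not lower the coverage of $j$. By (9) and (2),
$$\hat v_i\ge\lambda\min\{c_i,\hat u\}\ge\lambda^4\min\{c_i,u\}\ge\lambda^4v_i.$$

Now suppose that $A$ is uniform and $|A|<k/\epsilon$. Given $s$, the event $s_i'=0$ has probability $\nu_i|A\setminus s|$. For each $a\in A\setminus s$, the set $s$ contains exactly $m_B$ members of $B\setminus\{a\}$. Lemma 4 gives
$$\mathbf E[(1-s_i')U_j(s')\mid s]\ge\nu_i\sum_{a\in A\setminus s}\phi_j(m_B,b)\ge\lambda^2\nu_i\sum_{a\in A}(1-s_a)\big(\bar U_{B\setminus\{a\}}(s)-\tau\big).$$
By (4), $c_i\ge\lambda^2(c_a-\tau)$ for every $a\in A$. So (2) gives
$$c_i(1-x_i')=\nu_i\sum_{a\in A}c_i(1-x_a)\ge\lambda^2\nu_i\sum_{a\in A}(v_a-\tau).$$
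With (10), these bounds show that $\hat v_i\ge\lambda^2\nu_i\sum_{a\in A}(v_a-\tau)$. Thus
$$\sum_{i\in A}\hat v_i\ge\lambda^2\sum_{i\in A}v_i-\tau|A|.$$

If $A$ is not quiet, multiplying by its smallest leakage probability gives
$$\sum_{i\in A}p_i\hat v_i\ge\lambda^3\sum_{i\in A}p_iv_i-\tau p(A).$$
Here $p(A)\le P/\epsilon$, because $A$ splits into $1/\epsilon$ sets of size at most $k$. If $A$ is quiet, its whole contribution is $\sum_{i\in A}p_iv_i\le|A|\tau P/k\le\tau P/\epsilon$. In either case the additive loss for the class is at most $\tau P/\epsilon$. Therefore
$$\sum_{i\notin H}p_i\hat v_i\ge\lambda^4\sum_{i\notin H}p_iv_i-T\tau P/\epsilon.\tag{12}$$

Combine (9), (11) and (12). By (3) and Lemma 1, the total additive error is at most $3T\tau P/\epsilon\le\epsilon P/8\le\epsilon\,\mathrm{OPT}$. ∎

We now restore the attacks on $L$. The reserve must protect these targets conditionally on every observation, including observations of very small probability.

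**Lemma 6.** *Some mixture of plans $\mu_3$ satisfies $V(\mu_3)\ge\lambda\hat V$.*

*Proof.* Define a strategy $\mu_R$ as follows. Draw a plan as in $\mu_2$, and count idle resources so that there are $k'$ in all. Keep a uniformly random set of $\lfloor k'/2\rfloor$ of them. Move the other $m_R=\lceil k'/2\rceil\ge k/4$ to the reserve, and run Algorithm 1. This is a mixture of plans.

Let $s^\circ$ consist of $H$ and the targets protected by the kept resources. It is distributed as a subset of $s'\sim\mu_2$ in which each element survives with probability at least $\lfloor k'/2\rfloor/k'\ge1/3$. Hence
$$\Pr[i\in s^\circ]\ge x_i'/3,\qquad\Pr[i\notin s^\circ]\ge1-x_i'.$$

Take $j\in L$ and $i\ne j$. The event that exactly one reserve resource goes to $j$ and none goes to $i$ is independent of $s^\circ$. By (6), its probability is
$$m_R\gamma_j(1-\gamma_i-\gamma_j)^{m_R-1}\ge\frac{k\gamma_j}8=\frac3{\epsilon r_j}.$$
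On this event $U_j=r_j$, and $i$ is protected exactly when $i\in s^\circ$. It follows that
$$\epsilon\,\mathbf E_{\mu_R}[U_j]\ge1,\qquad\epsilon\,\mathbf E_{\mu_R}[s_iU_j]\ge x_i',\qquad\epsilon\,\mathbf E_{\mu_R}[(1-s_i)U_j]\ge1-x_i'.\tag{13}$$
The three right-hand sides are at least $\hat u$, $\hat u_i$ and $\hat v_i$, respectively.

Every other attack already gives at least the corresponding value $\hat u$, $\hat u_i$ or $\hat v_i$ under $\mu_2$. For an unobserved target in $J$, this holds by definition. A target in $H$ always pays at least 1. An attack on the observed target $i$ gives $\mathbf E[s_i'U_i(s')]\ge x_i'$ and $\mathbf E[(1-s_i')U_i(s')]=c_i(1-x_i')$.

Let $\mu_3=\lambda\mu_2+\epsilon\mu_R$. By (13) and nonnegativity, it has $u\ge\lambda\hat u$, $u_i\ge\lambda\hat u_i$ and $v_i\ge\lambda\hat v_i$. ∎

**Lemma 7.** *Some mixture $\mu_4$ of plans in $\mathcal M$ satisfies $V(\mu_4)\ge\lambda^2V(\mu_3)$.*

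*Proof.* In every plan used by $\mu_3$, round each entry $t$ down to the nearest $\tilde t\in G$. Then $\tilde t=t$ for $t\le1$. For $t\ge2$ we have $\tilde t-1\ge\lambda(t-1)$, and hence $\tilde t\ge\lambda t$.

To sample from the rounded plan, sample from the original plan and keep a uniformly random set of $\tilde t$ of the $t$ resources, independently in each class and in the reserve. Any one or two given resources are all kept with probability at least $\lambda^2$. Now apply Lemma 2. ∎

By Lemmas 3, 5, 6 and 7, LP (8) has value at least
$$\lambda^3(\lambda^8-\epsilon)\,\mathrm{OPT}\ge(1-12\epsilon)\,\mathrm{OPT}.$$

It remains to bound the running time. We have $|G|\le3+\epsilon^{-1}\ln k\le\epsilon^{-1}(1+\ln k)$. The standard inequality $y^d\le d!\,e^y$ for $y\ge0$ gives
$$|\mathcal M|\le|G|^{T+1}\le\epsilon^{-(T+1)}(T+1)!\cdot ek=2^{O(\epsilon^{-3}\log^4(1/\epsilon))}\,k,$$
using the first bound on $T$ in (3). By (7) and $k<n$, the coefficients of LP (8) are rational numbers computable in time polynomial in $N$ and $1/\epsilon$. So the LP can be built and solved in the stated time. This completes the proof of Theorem 1. ∎

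## 4 Stronger Forms of Leakage

### 4.1 Adversarial Leakage

The classes above depend on the leakage probabilities, which in ADIL are in effect chosen by the attacker. Since Theorem 1 holds for every such choice, it can serve as an approximate best-response procedure in the multiplicative-weights method [3].

**Theorem 2 (Adversarial Leakage).** *Consider an ADIL game with $0\le c_j\le r_j$. For every $\epsilon\in(0,1)$, a deterministic algorithm computes a mixed strategy with utility at least $(1-\epsilon)\mathrm{OPT}$. The running time and the output have the same form as in Theorem 1.*

*Proof.* Handle the trivial cases, normalize the payoffs and choose $\epsilon$ as in Section 3. Put
$$F_i(\mu)=p_0u+(1-p_0)(u_i+v_i)\in[0,1].$$
Then $\mathrm{OPT}=\max_\mu\min_iF_i(\mu)$, and Lemma 1 gives $\mathrm{OPT}\ge1/(2n)$. For a distribution $q$ on $[n]$, the PRIL game with $p_i=(1-p_0)q_i$ has objective $\sum_iq_iF_i(\mu)$. Its optimum is therefore at least $\mathrm{OPT}$.

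Start with weights $w_i=1$ and perform $K=\lceil2n\epsilon^{-2}\ln n\rceil$ rounds. Round $t$ proceeds as follows.

1. Let $q^t$ be proportional to $w$. Solve LP (8) for the corresponding PRIL game to obtain a strategy $\mu^t$.
2. Compute each $F_i(\mu^t)$ using (7). Round it down to a multiple $f_i^t$ of $\epsilon/(2n)$.
3. Multiply each $w_i$ by $1-\epsilon f_i^t$.

The rounding keeps the bit lengths of the weights polynomial, and it loses at most $\epsilon\,\mathrm{OPT}$. Thus $\sum_iq_i^tf_i^t\ge(1-13\epsilon)\mathrm{OPT}$ in each round. Since $\lambda^f\le1-\epsilon f$ for $f\in[0,1]$, the final weights satisfy
$$\lambda^{\sum_tf_i^t}\le w_i\le\sum_lw_l\le n\exp\big(-\epsilon K(1-13\epsilon)\mathrm{OPT}\big).$$
Take logarithms and use $\ln(1/\lambda)\le\epsilon/\lambda$. For every $i$,
$$\frac1K\sum_tf_i^t\ge\lambda\Big((1-13\epsilon)\mathrm{OPT}-\frac{\ln n}{\epsilon K}\Big)\ge(1-15\epsilon)\mathrm{OPT}.$$
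Each $F_i$ is concave, so the uniform mixture of $\mu^1,\dots,\mu^K$ has utility at least $(1-15\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎

### 4.2 Leakage from Two Targets

Suppose now that a pair of targets is drawn from an explicitly given distribution, and the attacker learns the pair and both statuses. The distribution can then encode a graph. Xu et al. [8] used the densest subgraph problem to prove that their defender oracle is hard. With two leaking targets, it reduces to the game itself.

**Theorem 3.** *Take a graph with $n$ vertices and $M\ge1$ edges, and an integer $2\le\ell<n$. Let $d_\ell$ be the largest number of edges spanned by $\ell$ vertices. One can construct in polynomial time a game with nonnegative payoffs and probabilistic leakage of two targets such that*
$$d_\ell\le M\cdot\mathrm{OPT}\le3d_\ell.$$

*Proof.* Each vertex becomes a target with $c=0$ and $r=n$. Add one target with $c=r=1$. The defender has $\ell+1$ resources, and the endpoints of a uniformly random edge leak.

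The defender can protect a densest set of $\ell$ vertices together with one uniformly random vertex. Every target then has expected payoff at least 1. When the leaking edge lies inside the dense set, the observation reveals nothing. Hence $M\cdot\mathrm{OPT}\ge d_\ell$.

The attacker can attack an unprotected endpoint if there is one, and the additional target otherwise. Hence $M\cdot\mathrm{OPT}\le d_{\ell+1}$. Deleting a random vertex from a set of $\ell+1$ vertices preserves each of its edges with probability $(\ell-1)/(\ell+1)\ge1/3$. So $d_{\ell+1}\le3d_\ell$. ∎

The Almost-Exponential Time Hypothesis states that, for every $\delta>0$, no algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-\delta}})$. Assuming it, Manurangsi [5, Theorem 1] proves the following for each fixed $\eta\in(0,1)$. No polynomial-time algorithm distinguishes $n$-vertex graphs with $d_\ell=\binom\ell2$ from those with $d_\ell\le2^{-(\log n)^{1-\eta}}\binom\ell2$. Under this hypothesis, Theorem 3 rules out any deterministic polynomial-time constant-factor approximation of the optimal utility when a random pair leaks.

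## 5 Conclusions and Discussions

For zero-sum security games with nonnegative payoffs and no scheduling constraints, leakage from one target admits an efficient approximation scheme, whether the leakage is probabilistic or adversarial. The NP-hardness of the defender oracle thus imposes no constant barrier on the approximation ratio. Our dependence on $\epsilon$ is far too large for deployment, and we make no claim about practical performance.

Several questions remain. We do not know whether the running time can be made polynomial in $1/\epsilon$. We also do not settle the complexity of exact optimization: the hardness results of [8] concern the oracle and the polytope of pairwise marginals, rather than the game's own objective. Finally, Theorem 3 relies on a prescribed distribution over pairs. It leaves open whether an approximation scheme exists when the attacker may inspect any two targets.

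## References

[1] N. Alon, Y. Emek, M. Feldman and M. Tennenholtz. Adversarial leakage in games. *Innovations in Computer Science*, 2010.

[2] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica* 1, 1981.

[3] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 1999.

[4] D. S. Hochbaum and D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM* 34, 1987.

[5] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.

[6] J. Tsai, Z. Yin, J. Kwak, D. Kempe, C. Kiekintveld and M. Tambe. Urban security: game-theoretic resource allocation in networked physical domains. *AAAI*, 2010.

[7] H. Xu, S. Dughmi, M. Tambe and V. L. Noronha. Mitigating the curse of correlation in security games by entropy maximization. arXiv:1703.03912, 2018.

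[8] H. Xu, A. X. Jiang, A. Sinha, Z. Rabinovich, S. Dughmi and M. Tambe. Security games with information leakage: modeling and computation. *IJCAI*, 2015. arXiv:1504.06058.
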